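\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{aysep={}}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf\large Symmetry and Congruence Determine the Price of Learning to Test a Large Number of Composite Null Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mediation, pleiotropy, and replication studies ask, for each of $J$ features, whether all of $K$ effects are nonzero. The conditionally symmetric multidimensional Gaussian mixture model (csmGmm) of Sun, McCaw, and Lin produces rejection regions that ignore signs and are congruent, meaning that a more extreme vector of z-statistics is never less significant. Its authors asked how far their constraints can be relaxed and how arbitrary correlation can be handled. We determine the statistical value of symmetry and congruence. Consider procedures that control the false discovery rate for every configuration of effects. The price of a class of regions is the number of discoveries that such a procedure must give up, beyond a fixed small tolerance, when it competes with the best region in the class. For uncorrelated statistics, symmetric congruent regions have price $(\log J)^{(K-1)/2+o(1)}$. If symmetry is dropped, if congruence is dropped, or if any two of the $K$ statistics are correlated, the price jumps to $\exp\{\Theta(\sqrt{\log J})\}$. We also find how both prices depend on the smallest effect of interest. The upper bounds are attained by procedures that control the false discovery rate in finite samples and allow linkage disequilibrium. For every $K$ and every correlation matrix, they can be run so that incongruous results never occur.
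\end{abstract}

\section{Introduction}

Many genome-wide analyses look for features with several effects at once. A mediator must be associated with both an exposure and an outcome, a pleiotropic variant with several traits, and a replicated variant with one trait in several cohorts. In each design the data are $J$ vectors of $K$ z-statistics, and the null hypothesis for a vector says that at least one of its effects is zero. The best rejection region depends on how the effects are distributed across the genome, so it has to be learned from the statistics being tested.

\citet{sun2025} observed that flexible estimates of the local false discovery rate (lfdr) often reject one vector while retaining another that has the same signs and larger entries. They called such results incongruous. Their csmGmm prevents them by making the effects symmetric in sign and by requiring effects under the alternative to be at least as large as effects under the null. The resulting regions are symmetric and congruent. They closed by asking which conditions can be relaxed without harming performance or interpretability, and how to proceed with more than two correlated statistics.

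Existing theory does not measure what these constraints contribute. Optimality results for lfdr rules typically hold the mixture fixed as $J$ grows \citep{suncai2007,heller2014,ding2023,nie2023}, whereas a genome-wide study may produce a few hundred discoveries from millions of tests. The methods of \citet{dai2022} and \citet{liu2022} calibrate prescribed forms of test for $K=2$. The joint mirror procedure \citep{deng2023} controls the false discovery rate (FDR) in finite samples and can respect a partial order, but its guarantees concern error control. Recently, \citet{liulin2026} proved minimax properties for an estimator of the error of maximum p-value regions, with independent p-values within sets and asymptotic FDR control. Closest in spirit is \citet{roquain2022}, who ask when an oracle can be matched if a univariate null distribution is unknown. Here the noise distribution is known, and the difficulty is the unknown joint distribution of the effects.

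This paper makes three contributions. First, we show that the best symmetric congruent region for uncorrelated statistics can be matched once it yields about $(\log J)^{(K-1)/2}$ discoveries, and that this exponent is exact. No mixture model, sparsity level, or independence among the $K$ effects is assumed. Second, we show that symmetry, congruence, and lack of correlation are each necessary for a polylogarithmic price. Removing any one of them raises the price to $\exp\{\Theta(\sqrt{\log J})\}$, which is also the price of using no constraint at all. Thus congruence, which was introduced for interpretability, is part of what makes the problem learnable from few signals. Finally, we construct valid and congruent procedures for any $K$ and any correlation matrix, with extensions to linkage disequilibrium and replication.

Section 2 defines the model and the price. Section 3 states the main theorems, Section 4 describes the procedure, and Section 5 discusses limitations. Complete proofs are in the Supplementary Material that follows.

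\section{Models for Composite Null Testing}

\subsection{Summary Statistics}

We observe $Z_j\sim MVN(\theta_j,\Sigma)$ for $j=1,\dots,J$. Here $K\ge2$ is fixed, $\Sigma$ is a known positive definite $K\times K$ correlation matrix, and the effects $\boldsymbol\theta=(\theta_1,\dots,\theta_J)$ are fixed and unknown. The vectors are independent unless stated otherwise. Write $P_\theta$ for the law $MVN(\theta,\Sigma)$. The $j$th null hypothesis is
\[
\theta_j\in\cN=\Big\{\theta\in\R^K:\prod_{k=1}^K\theta_k=0\Big\}.
\]
For a possibly randomized procedure, let $D$ be the number of rejections. Its false discovery proportion (FDP) is the number of false rejections divided by $\max(D,1)$. The procedure is \emph{valid} if its FDR, the mean of the FDP, is at most $q$ for every $\boldsymbol\theta\in(\R^K)^J$.

\subsection{Symmetric and Congruent Regions}

\begin{definition}
A Borel region $R\subset\R^K$ is \emph{symmetric} if it is unchanged when the sign of any coordinate is reversed. It is \emph{congruent} if $z\in R$ implies $z'\in R$ whenever $\mathrm{sign}(z'_k)=\mathrm{sign}(z_k)$ and $|z'_k|\ge|z_k|$ for all $k$.
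\end{definition}

A congruent region never makes an incongruous pair of decisions. Let $\cC_{all}$, $\cC_s$, $\cC_c$, and $\cC_{sc}$ be the classes of all, symmetric, congruent, and symmetric congruent regions. Let $\cC_+$ be the class of congruent regions contained in $(0,\infty)^K$.

\subsection{The Oracle and the Price}

Fix a tolerance $0<\epsilon<\min(q,1-q)/2$ and a constant $A\ge4$, and set $B=A\sqrt{\log J}$. Let $\Delta$ be the smallest effect of interest, where
\[
(\log J)^{-1/2}\le\Delta\le1 .
\]
Call $\theta$ \emph{near-null} if its Euclidean distance from $\cN$, which is $\min_k|\theta_k|$, is less than $\Delta$. Define
\[
\mu(R)=\sum_{j=1}^JP_{\theta_j}(R),\qquad \mu_0(R)=\sum_{j:\ \theta_j\text{ near-null}}P_{\theta_j}(R).
\]
An oracle that knows the collection of effects, works at level $q-\epsilon$, and chooses its region from $\cC$ can expect
\[
N_\cC(\boldsymbol\theta)=\sup\{\mu(R):R\in\cC,\ \mu_0(R)\le(q-\epsilon)\mu(R)\}
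\]
discoveries. If every nonzero effect is at least $\Delta$ in magnitude, the constraint is the usual one on the marginal FDR, and the oracle for $\cC_{all}$ is the lfdr rule.

\begin{definition}
$\Price(\cC)$ is the infimum of all $p\ge0$ for which some valid procedure satisfies
\begin{equation}\label{eq:price}
\Pr\nolimits_{\boldsymbol\theta}\{D\ge(1-\epsilon)N_\cC(\boldsymbol\theta)-p\}\ge1-\epsilon
\quad\text{whenever every }\theta_j\in[-B,B]^K .
\end{equation}
\end{definition}

The oracle can therefore be matched, up to the tolerance, whenever its number of discoveries is much larger than the price. The bound $B$ and the resolution $\Delta$ enter only the power requirement. Throughout, $c$ and $C$ denote positive constants that depend only on $(K,\Sigma,q,\epsilon,A)$. Statements about power hold for all $J$ above such a constant.

\section{The Price With and Without the csmGmm Constraints}

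\subsection{Both Constraints}

\begin{theorem}\label{thm:good}
Suppose $\Sigma=I_K$. Then
\[
c\left\{(\log J)^{(K-1)/2}+e^{c/\Delta^2}\right\}\le\Price(\cC_{sc})\le e^{C/\Delta^2}(\log J)^{(K-1)/2}(\log\log J)^C .
\]
\end{theorem}

For fixed $\Delta$, the bounds agree up to a power of $\log\log J$. When the base csmGmm is correct, its lfdr regions belong to $\cC_{sc}$, so nothing is lost by restricting to this class.

\begin{corollary}\label{cor:csm}
Suppose $\Sigma=I_K$ and the $\theta_j$ are drawn independently from a base csmGmm with any number of components and nonzero mean magnitudes in $[\Delta,B]$. Suppose a threshold on the true lfdr gives marginal FDR at most $q-2\epsilon$ and $N$ expected discoveries. With probability at least $1-2\epsilon$, the procedure attaining the upper bound in Theorem~\ref{thm:good} makes at least
\[
(1-2\epsilon)N-e^{C/\Delta^2}(\log J)^{(K-1)/2}(\log\log J)^C
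\]
discoveries. It remains valid and congruent when the csmGmm is false.
\end{corollary}

\subsection{Relaxing a Constraint or Adding Correlation}

\begin{theorem}\label{thm:bad}
Suppose either that $\Sigma=I_K$ and $\cC\in\{\cC_s,\cC_c,\cC_{all}\}$, or that $\Sigma\ne I_K$ and $\cC\in\{\cC_{sc},\cC_s,\cC_c,\cC_{all}\}$. Then
\[
\exp\left(c\sqrt{\log J}/\Delta\right)\le\Price(\cC)\le\exp\left(C\sqrt{\log J}/\Delta\right).
\]
\end{theorem}

The lower bounds in both theorems apply to every valid procedure, whether or not it uses a region from $\cC$. They use only configurations whose nonzero effects are at least $\Delta$ in magnitude, so they are not caused by effects that are arbitrarily close to zero.

The theorems can also be read as limits on resolution. Suppose the oracle makes $N$ discoveries, where $N$ exceeds a large power of $\log J$. Within our range of $\Delta$, the smallest effect at which the oracle can be matched uniformly has order
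\[
\frac{1}{\sqrt{\log N}}\ \text{ in Theorem~\ref{thm:good}},\qquad
\frac{\sqrt{\log J}}{\log N}\ \text{ in Theorem~\ref{thm:bad}} .
\]
The two orders coincide when $N$ is a power of $J$. This explains why the distinction is invisible when a mixture is held fixed.

The reason for the jump is as follows. Far in the tail, the statistics in one small neighborhood can come from effects spread over a range of order $\sqrt{\log J}$. If this range crosses $\cN$, a group of alternatives can imitate a group of nulls very closely. The two groups differ in less extreme parts of the sample space, but other nulls can conceal the difference. With $\Sigma=I_K$ and a symmetric congruent region, setting an effect to zero can only lower the rejection probability. The number of false discoveries can then be estimated with a variance inflation that does not depend on $J$.

\subsection{Linkage Disequilibrium, Replication, and Known Directions}

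The upper bounds above are special cases of the next theorem. We now allow the $Z_j$ to be dependent. Suppose they are jointly Gaussian and that, for a known $\kappa\ge1$,
\begin{equation}\label{eq:ld}
\mathrm{Cov}(Z_1,\dots,Z_J)\preceq\kappa\,(I_J\otimes\Sigma).
\end{equation}
For covariance $\Omega\otimes\Sigma$, where $\Omega$ is a linkage disequilibrium matrix, any upper bound on the largest eigenvalue of $\Omega$ can serve as $\kappa$.

\begin{theorem}\label{thm:proc}
Suppose (\ref{eq:ld}) holds. In each setting below, the procedure of Section~4 is valid and rejects the statistics lying in a region of $\cC$.
\begin{enumerate}
\item[(a)] For any $\Sigma$, any class $\cC$ containing the empty region, and any nonempty closed null set in place of $\cN$, it satisfies (\ref{eq:price}) with $p=\kappa\exp(C\sqrt{\log J}/\Delta)$.
\item[(b)] For $\Sigma=I_K$ and $\cC=\cC_{sc}$, it satisfies (\ref{eq:price}) with
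\[
p=\kappa\, e^{C/\Delta^2}(\log J)^{(K-1)/2}(\log\log J)^C .
\]
\item[(c)] For any $\Sigma$ and $\cC=\cC_+$, it satisfies the bound in (b) whenever every $\theta_j\in[0,B]^K$.
\end{enumerate}
\end{theorem}

With $\cC=\cC_c$, part (a) gives a procedure for arbitrary $K$ and $\Sigma$ that is congruent on the entire sample space. It covers replication, whose null set also includes effects with discordant signs, and partial conjunction nulls. Part (c) shows that a polylogarithmic price returns under arbitrary correlation when the effect directions are known in advance. Validity does not depend on those directions being correct.

\section{Testing Procedure}

Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. The notation $O(\eta)$ hides a constant that depends only on $K$ and $\Sigma$.

\subsection{Estimating False Discoveries}

\begin{definition}
A \emph{certificate of size} $b\ge1$ for $R$ is a function $f_R$ with $|f_R|\le b$ such that
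\begin{equation}\label{eq:c1}
E_\theta f_R(Z)\ge1\{\theta\in\cN\}P_\theta(R)\quad\text{for all }\theta\in\R^K,
\end{equation}
and, for all $\theta\in[-B,B]^K$,
\begin{equation}\label{eq:c2}
\begin{split}
E_\theta f_R(Z)&\le(1\{\theta\text{ near-null}\}+\eta)P_\theta(R)+2/J,\\
E_\theta|f_R(Z)|&\le bP_\theta(R)+2/J .
\end{split}
\end{equation}
In setting (c) we require (\ref{eq:c2}) only on $[0,B]^K$.
\end{definition}

\begin{lemma}\label{lem:cert}
Every region in $\cC$ has a certificate of size $e^{CB/\Delta}$ in setting (a), and of size $e^{C/\Delta^2}$ in settings (b) and (c).
\end{lemma}

The certificates for (a) and (c) are combinations of exponentially weighted counts in translates of $R$. The certificate for (b) combines a Fourier kernel of the type used by \citet{jin2008} with inclusion--exclusion over coordinates. The estimator of \citet{liulin2026} has a similar alternating form for maximum p-value regions. Bounding empirical Bayes quantities by linear statistics with controlled bias is also the approach of \citet{ignatiadis2022}.

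\subsection{Candidate Regions}

\begin{lemma}\label{lem:lib}
There is a finite list $\cL\subset\cC$, not depending on $\boldsymbol\theta$, with the following property. If every $\theta_j\in[-B,B]^K$ and $N_\cC(\boldsymbol\theta)\ge2$, then some $R\in\cL$ satisfies
\[
\mu(R)\ge\{1-O(\eta)\}N_\cC(\boldsymbol\theta),\qquad\mu_0(R)\le\{q-\epsilon+O(\eta)\}\mu(R).
\]
Moreover, $\log|\cL|\le CB^{2K}\log B$ in setting (a), and $\log|\cL|\le CB^{K-1}(\log B)^C$ in settings (b) and (c).
\end{lemma}

Listing all congruent boundaries at the required precision, which has order $1/B$, would give the exponent $2(K-1)$. To reach $K-1$, we prove that any Gaussian mixture can be replaced by one with about $B^{K-1}$ components without materially changing the mass of any congruent tail region. The proof uses the sensitivity sampling of \citet{langberg2010}. The main step is a geometric bound on the total sensitivity.

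\subsection{Inference}

Include the empty region in $\cL$, and let $b$ be the certificate size from Lemma~\ref{lem:cert}. Set $\delta=\eta/b$ and $\Lambda=(\kappa b/\delta)\log(16|\cL|/\epsilon)$. For each $R\in\cL$, compute
\[
T(R)=\sum_{j=1}^J1\{Z_j\in R\},\qquad
\widehat V(R)=\sum_{j=1}^J\{f_R(Z_j)+4\delta|f_R(Z_j)|\}+5\Lambda .
\]
Among the regions with $\widehat V(R)\le(q-\epsilon/2)T(R)$, choose one with the largest $T(R)$ and reject the hypotheses whose statistics it contains. If there is no such region, reject nothing.

\section{Discussion}

We have determined the price of learning a composite null rejection region under each combination of sign symmetry and congruence, for every dimension and correlation matrix. Exactly one combination has a polylogarithmic price, and it is the one produced by the base csmGmm. In that case the mixture assumptions can be discarded, provided the shape of the regions is kept. Congruence can also be enforced under arbitrary correlation, but with unknown effect directions it no longer gives a polylogarithmic price.

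The price compares each class with its own oracle. A larger class may have a much stronger oracle, and in a study with many signals the gain can exceed the cost of learning it. Our lower bounds are also worst-case statements. The configurations behind Theorem~\ref{thm:bad} violate the csmGmm ordering of means, and the price within a correlated model that retains this ordering remains open.

The procedure is designed to establish the rates. Its constants are large, it searches a list of quasi-polynomial size, and we have not studied it numerically. Efficient algorithms with the same guarantees, removal of the $\log\log J$ factor, and allowance for an estimated $\Sigma$ would all be useful.

\begin{center}{\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Write $\langle x,y\rangle=x^T\Sigma^{-1}y$ and $\|x\|^2=\langle x,x\rangle$. Since $\Sigma$ has unit diagonal, $|x_k|\le\|x\|$. Let $\phi$ be the density of $P_0$, let $\bPhi$ be the standard normal tail probability, and let $\one=(1,\dots,1)^T$. For a finite measure $G$, put $P_G=\int P_\theta\,G(d\theta)$. Inequalities between vectors are coordinatewise.

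\section{Two Inequalities}

Let $h=\|\theta-\theta'\|$. Under $P_{\theta'}$, the likelihood ratio $dP_{\theta'}/dP_\theta$ equals $\exp(h\xi+h^2/2)$ with $\xi\sim N(0,1)$. Hence, for every region $R$ and $s>0$,
\begin{equation}\label{eq:shift}
P_{\theta'}(R)\le e^{hs+h^2/2}P_\theta(R)+\bPhi(s).
\end{equation}

Under (\ref{eq:ld}), Theorem 1(i) of \citet{chen2015} gives
\[
E\prod_jF_j(Z_j)\le\prod_j\{EF_j(Z_j)^\kappa\}^{1/\kappa}
\]
for all nonnegative measurable $F_j$. Let $X=\sum_jg_j(Z_j)$ with $0\le g_j\le b$. Taking $F_j=e^{sg_j}$ and using convexity gives $\log Ee^{sX}\le(e^{\kappa sb}-1)EX/(\kappa b)$ for all real $s$. Markov's inequality with $\kappa sb=\pm\delta$, where $0<\delta<1$, shows that with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:conc}
|X-EX|\le\delta\,EX+\kappa bx/\delta .
\end{equation}
The same bound holds with $\kappa=1$ for any sum of independent variables in $[0,b]$.

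\section{Proof of Lemma \ref{lem:cert}}

For a region $R'$ and $u\in\R^K$, define
\[
g_{u,R'}(z)=\exp(u^Tz-u^T\Sigma u/2)\,1\{z-\Sigma u\in R'\}.
\]
Completing the square gives
\begin{equation}\label{eq:tilt}
E_\theta g_{u,R'}(Z)=e^{u^T\theta}P_\theta(R'),\qquad
0\le g_{u,R'}\le\sup_{y\in R'}e^{u^Ty+u^T\Sigma u/2}.
\end{equation}

\paragraph{Setting (a).}
Let $h(\theta)=\{1-\dist(\theta,\cN)/\Delta\}_+$ on $[-3B,3B]^K$, using Euclidean distance. In the variables $y_k=e^{\theta_k/(3B)}\in[1/e,e]$, this function has Lipschitz constant at most $3eB/\Delta$. Jackson's theorem gives a polynomial $h_m$ in $y$, of degree $m\le CB/\Delta$ in each variable, with $|h_m-h|\le\eta/8$ on this cube.

Put $w=(h_m+\eta/8)^2$. Then $w\ge0$ on $\R^K$. On $[-3B,3B]^K$ we have
\[
1\{\theta\in\cN\}\le w(\theta)\le1\{\theta\text{ near-null}\}+\eta .
\]
Write $w(\theta)=\sum_uc_ue^{u^T\theta}$, where $u$ ranges over $\{0,\dots,2m\}^K/(3B)$. Expanding the bounded polynomial $w$ in Chebyshev polynomials on $[1/e,e]^K$ shows that $\sum_u|c_u|\le e^{Cm}$.

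Let $Q=[-2B,2B]^K$ and define
\[
f_R=\sum_uc_u\,g_{u,R\cap Q}+1_{R\setminus Q}+1/J .
\]
Its mean is $w(\theta)P_\theta(R\cap Q)+P_\theta(R\setminus Q)+1/J$. If $\theta\notin[-3B,3B]^K$, then $P_\theta(Q)\le\bPhi(B)\le1/J$. Thus (\ref{eq:c1}) holds for all $\theta$. If $\theta\in[-B,B]^K$, then $P_\theta(Q^c)\le1/J$ and $e^{u^T\theta}\le e^{Cm}$, which gives (\ref{eq:c2}). Finally, $u^Ty\le Cm$ on $Q$ and $u^T\Sigma u\le C/\Delta^2\le CB/\Delta$, so $|f_R|\le e^{CB/\Delta}$.

\paragraph{Setting (b).}
Put $\eta'=\eta/(K2^{K+1})$ and $s=1/(\Delta\eta')$. Let $U$ be the sum of two independent uniform variables on $[-s,s]$, and let $\hat v(x)=E\{e^{U^2/2}\cos(Ux)\}$. Then $|\hat v|\le e^{2s^2}$ and
\[
v_k:=E_\theta\hat v(Z_k)=\{\sin(s\theta_k)/(s\theta_k)\}^2 .
\]
We have $v_k=1$ if $\theta_k=0$, and $v_k\le\eta'$ if $|\theta_k|\ge\Delta\sqrt{\eta'}$. Consequently $\tilde v_k=\min(v_k,e^{-\theta_k^2/2})$ always satisfies $|v_k-\tilde v_k|\le\eta'$.

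For $I\subset\{1,\dots,K\}$, let $a_I(z)$ be the probability that $z$ lies in $R$ after its coordinates in $I$ are replaced by independent standard normal variables. Let $\theta^I$ be $\theta$ with those coordinates set to zero. Define
\[
f_R(z)=\sum_{I\ne\emptyset}(-1)^{|I|+1}a_I(z)\prod_{k\in I}\hat v(z_k)+\frac\eta2\,1_R(z).
\]
Independence of the coordinates gives $E_\theta f_R=F(v)+\eta P_\theta(R)/2$, where
\[
F(v)=\sum_{I\ne\emptyset}(-1)^{|I|+1}P_{\theta^I}(R)\prod_{k\in I}v_k .
\]
The variable $|Z_k|$ is stochastically increasing in $|\theta_k|$, so symmetry and congruence imply
\begin{equation}\label{eq:mono}
P_{\theta^I}(R)\le P_\theta(R).
\end{equation}
Symmetry also gives, with $r_k=e^{-\theta_k^2/2}\cosh(\theta_kz_k)$ and for any vector $v$,
\[
F(v)=\int_R\Big\{\prod_kr_k-\prod_k(r_k-v_k)\Big\}\phi(z)\,dz .
\]
If $\theta_k=0$, then $r_k=v_k=1$ and $F(v)=P_\theta(R)$. For every $\theta$ we have $0\le\tilde v_k\le r_k$, so $0\le F(\tilde v)\le P_\theta(R)$. By (\ref{eq:mono}),
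\[
|F(v)-F(\tilde v)|\le K2^K\eta'P_\theta(R)=\eta P_\theta(R)/2 .
\]
If $\theta$ is not near-null, then (\ref{eq:mono}) also gives $|F(v)|\le2^K\eta'P_\theta(R)$. These facts prove (\ref{eq:c1}) and the first line of (\ref{eq:c2}). With $b=2^Ke^{2Ks^2}$ we have $|f_R|\le b$, and the second line follows from (\ref{eq:mono}).

\paragraph{Setting (c).}
Take $s=\log(K/\eta)/\Delta$ and
\[
w(\theta)=\Big\{1-\prod_k(1-e^{-s\theta_k})\Big\}^2=\sum_uc_ue^{u^T\theta}.
\]
Here $u\in\{0,-s,-2s\}^K$ and $\sum|c_u|\le4^K$. The function $w$ is nonnegative and equals one on $\cN$. For $\theta\ge0$ it is at most one, and for $\theta\ge\Delta\one$ it is at most $\eta$. Since $u\le0$ and $R\subset(0,\infty)^K$, equation (\ref{eq:tilt}) shows that $f_R=\sum_uc_ug_{u,R}$ is a certificate of size $e^{C/\Delta^2}$. \qed

\section{Proof of Lemma \ref{lem:lib}}

\subsection{Rounding}

Consider the grid of mesh $\eta/B$ in $[-3B,3B]^K$, which has $n_0\le CB^{2K}$ points. An \emph{$n$-sketch} is a measure with at most $n$ atoms on this grid, whose masses are integer powers of $1+\eta$ lying in $[\eta/n_0,e^{3B^2}]$. There are at most $B^{Cn}$ such measures.

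Let $G$ have at most $n$ atoms in $[-2B,2B]^K$ and mass at most $e^{3B^2}$. Move each atom to its nearest grid point, round the masses down, and discard those below $\eta/n_0$. Applying (\ref{eq:shift}) in both directions with $s=3B$ shows that the resulting $n$-sketch $\tilde G$ satisfies
\begin{equation}\label{eq:round}
|P_{\tilde G}(R)-P_G(R)|\le O(\eta)\{P_G(R)+1\}\quad\text{for every region }R .
\end{equation}
Whatever the value of $n$, the result is also an $n_0$-sketch.

\subsection{Compression on Congruent Regions}

\begin{lemma}\label{lem:comp}
Let $G$ be a finitely supported measure on $[-B,B]^K$ with mass at most $e^{B^2}$. There is an $n$-sketch $\tilde G$, with $n\le CB^{K-1}(\log B)^C$, such that
\[
|P_{\tilde G}(U)-P_G(U)|=O(\eta)\quad\text{for all }U\in\cC_+\text{ with }P_G(U)\le3 .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:round}), we may assume that $G=\sum_im_i\delta_{\theta_i}$ has at most $n_0$ atoms in $[-B-1,B+1]^K$, provided we treat all $U$ with $P_G(U)\le4$. It suffices to find an approximation with $n$ atoms in $[-2B,2B]^K$ and mass at most $e^{2B^2}$, since it can then be rounded.

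Put $L=4K\log B$. Call atom $i$ \emph{heavy} if $m_i\phi(0)\ge e^{50L}$, and \emph{light} otherwise. We approximate the two parts separately.

\emph{Step 1: light atoms.}
Their total mass is at most $e^{51L}$. Move each a distance at most $\eta/\sqrt L$ onto one of $n_1\le C(B\sqrt L)^{K-1}$ lines parallel to $\one$. By (\ref{eq:shift}) with $s=11\sqrt L$, the error is $O(\eta)$.

On one line, let $H(s)$ be the mass at positions $s$ or higher. Round $H$ down to the set $\{0\}\cup\{(\eta/n_1)(1+\eta)^k:k\ge0\}$. The result is the tail function of a measure with at most $CL$ atoms. The mass of each upper half-line changes by at most $\eta$ times that mass plus $\eta/n_1$. The function $\theta\mapsto P_\theta(U)$ is nondecreasing along the line, so it is an average of indicators of upper half-lines. Summing over lines gives total error $O(\eta)$, using at most $CLn_1$ atoms.

\emph{Step 2: sensitivities of heavy atoms.}
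From now on, $i$ and $j$ index heavy atoms. Write
\[
m_i\phi(x-\theta_i)=\exp\{(r_i^2-\|x-\theta_i\|^2)/2\},\qquad r_i^2\ge100L ,
\]
and let $\lambda(x)$ be the sum of these functions. Define the closed set
\[
F=\{x:\|y-\theta_i\|^2\ge r_i^2-2L\text{ for all }y\ge x\text{ and all }i\}.
\]
If $x\in F$ and $x'\ge x$, then $x'\in F$.

Let $Q=[0,4B]^K$. We claim that $U\cap Q\subset F$. Take $x\in U\cap Q$, and let $y\ge x$ minimize $\|y-\theta_i\|$. This distance is at most $CB$. The cube $y+[0,1/B]^K$ lies in $U$, so $4\ge cB^{-K}m_i\phi(y-\theta_i)$. Thus $m_i\phi(y-\theta_i)\le e^L$, proving the claim.

The part of $U$ outside $Q$ has mass at most $Ke^{2B^2}\bPhi(3B-1)\le\eta$ under every heavy mixture considered below. We may therefore assume that $F\cap Q$ is nonempty. Choose an $\eta/B$-net $F_0\subset F\cap Q$ with at most $CB^{2K}$ points. With $\tau=\eta(4B)^{-K}$, define
\[
p_i(x)=\frac{m_i\phi(x-\theta_i)}{\lambda(x)+\tau},\qquad s_i=\max_{x\in F_0}p_i(x)=p_i(x_i).
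\]
Steps 3 and 4 prove that
\begin{equation}\label{eq:sens}
\sum_is_i\le CB^{K-1}L^{5/2}.
\end{equation}

\emph{Step 3: forming groups.}
Atoms with $s_i<1/n_0$ contribute at most one to the sum. For each remaining atom, $m_i\phi(x_i-\theta_i)\ge\tau/n_0\ge e^{-L}$. Put $v_i=x_i-\theta_i$. Then $r_i^2-2L\le\|v_i\|^2\le r_i^2+2L$, and hence
\begin{equation}\label{eq:ball}
\|v_i\|^2\ge98L,\qquad \|x-\theta_i\|^2\ge\|v_i\|^2-4L\quad\text{for all }x\in F .
\end{equation}
Divide these atoms into classes $r\le\|v_i\|<r(1+1/L)$, where $r=\sqrt{98L}\,(1+1/L)^k$ and $k\ge0$. Since $\|v_i\|\le CB$, there are at most $CL^2$ classes. Within a class, put
\[
\gamma_i=r/\|v_i\|\in[1-1/L,1],\qquad y_i=x_i-\gamma_iv_i/2 .
\]
Group the atoms of a class according to the cube containing $y_i$, in a tiling by unit cubes for the norm $\|\cdot\|$. The use of such midpoints is related to the parametrization of monotone relations by \citet{minty1962}.

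Let $d(y)$ be the distance from $y$ to $F$ in this norm. Since $x_i\in F$, and by (\ref{eq:ball}),
\[
r/2\ge d(y_i)\ge\sqrt{\|v_i\|^2-4L}-(\|v_i\|-r/2)\ge r/2-\sqrt L/2 .
\]
Every occupied cube therefore lies in the band $\{y:|d(y)-r/2|\le\sqrt L\}$, on which $d>0$.

We next show that $d(y+s\one)\le\{d(y)-s\}_+$ for $s>0$. Let $y+v$ be a nearest point of $F$ to $y$, so that $v\le d(y)\one$. If $s\ge d(y)$, then $y+s\one\in F$. Otherwise $y+s\one+\{1-s/d(y)\}v\ge y+v$, so this point lies in $F$. This proves the inequality.

Each line $s\mapsto y+s\one$ thus meets the band in a parameter set of length at most $2\sqrt L$. All occupied cubes lie in a box of side $CB$. Comparing volumes shows that each class has at most $CB^{K-1}\sqrt L$ groups.

\emph{Step 4: each group has bounded total sensitivity.}
Let $i,j$ be in the same group and put $z=x_i-x_j$. By (\ref{eq:ball}), both
\[
a_j=\langle z,v_j\rangle+\|z\|^2/2\quad\text{and}\quad a_i=-\langle z,v_i\rangle+\|z\|^2/2
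\]
are at least $-2L$. Their sum is $\langle x_i-x_j,\theta_i-\theta_j\rangle$. Let $z'=z-\gamma_iv_i+\gamma_jv_j$, so that $(z+z')/2=y_i-y_j$. Then
\[
\gamma_ia_i+\gamma_ja_j\le\langle z,z'\rangle\le\|y_i-y_j\|^2\le K .
\]
For $a\ge-2L$ and $\gamma\in[1-1/L,1]$ we have $\gamma a\ge(1-1/L)a-2$. Hence $a_i+a_j\le2K+8$. It follows that
\[
s_is_j=p_i(x_j)\,p_j(x_i)\,e^{a_i+a_j}\le e^{2K+8}p_i(x_j)\,s_j .
\]
Fix $j$, cancel $s_j$, and sum over the group. Since $\sum_ip_i(x_j)\le1$, the group contributes at most $e^{2K+8}$. This proves (\ref{eq:sens}).

\emph{Step 5: sampling.}
Let $\bar s_i=s_i+1/n_0$ and $\bar s=\sum_i\bar s_i$. Draw $n=\lceil\bar s\log(4|F_0|)/\eta^2\rceil$ heavy atoms independently, with probabilities $\bar s_i/\bar s$. Give each draw of atom $i$ mass $m_i\bar s/(n\bar s_i)$. The total mass is at most $\bar sn_0e^{B^2}$.

For $x\in F_0$, the sampled intensity $\lambda'(x)$ has mean $\lambda(x)$, and each of its terms is at most $\bar s\{\lambda(x)+\tau\}/n$. By (\ref{eq:conc}) and a union bound, some realization satisfies $|\lambda'-\lambda|\le2\eta(\lambda+\tau)$ on $F_0$. Each intensity changes by a factor $e^{O(\eta)}$ between a point of $F\cap Q$ and its nearest net point. Thus $|\lambda'-\lambda|\le O(\eta)(\lambda+\tau)$ on $F\cap Q$. Integrating over $U\cap Q$ completes the proof.
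\end{proof}

\subsection{Construction of the List}

Consider settings (a) and (c) first. Use $n=n_0$ in (a), and the value of $n$ from Lemma~\ref{lem:comp} in (c). Let $\eta_1=O(\eta)$ bound the approximation errors below. For each pair $(\tilde G_0,\tilde G_1)$ of $n$-sketches, write $\tilde G=\tilde G_0+\tilde G_1$. Put in $\cL$ one region $R\in\cC$ satisfying
\begin{equation}\label{eq:select}
|P_{\tilde G}(R)-1|\le2\eta_1,\qquad P_{\tilde G_0}(R)\le q-\epsilon+\eta_1,
\end{equation}
if one exists. The list has the stated size.

Given $\boldsymbol\theta$, choose a region $R^*$ that meets the oracle's constraint and has $N=\mu(R^*)\ge(1-\eta)N_\cC(\boldsymbol\theta)\ge1$. Let $G_0$ put mass $1/N$ at each near-null $\theta_j$, let $G_1$ do the same for the remaining $\theta_j$, and let $G=G_0+G_1$. By (\ref{eq:round}) or Lemma~\ref{lem:comp}, there are sketches with
\begin{equation}\label{eq:track}
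|P_{\tilde G_i}(R)-P_{G_i}(R)|\le\eta_1\quad(i=0,1)\quad\text{for all }R\in\cC\text{ with }P_G(R)\le3 .
\end{equation}
The region $R^*$ satisfies (\ref{eq:select}) for this pair, so some region $R$ was selected.

We must have $P_G(R)\le3$. In (a) this follows from (\ref{eq:round}). In (c), if $P_G(R)>3$, continuity gives a translate $R+s\one\subset R$ with $P_G(R+s\one)=3$. Then $P_{\tilde G}(R)\ge3-2\eta_1$, contradicting (\ref{eq:select}). Now (\ref{eq:track}) gives $|\mu(R)/N-1|\le4\eta_1$ and $\mu_0(R)/N\le q-\epsilon+2\eta_1$, as required.

In setting (b), $P_\theta(R)$ is the sum of $P_{\theta'}\{R\cap(0,\infty)^K\}$ over the $2^K$ sign changes $\theta'$ of $\theta$, counted with multiplicity. Apply the construction for $\cC_+$ with every atom replaced by its $2^K$ sign changes, and reflect the selected regions into all orthants. The total mass is at most $2^KJ\le e^{B^2}$, so the same proof applies. \qed

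\section{Proofs of Theorem \ref{thm:proc} and Corollary \ref{cor:csm}}

For $R\in\cL$, let $V(R)$ count the true nulls whose statistics lie in $R$. Let $X^+$ and $X^-$ be the sums of the positive and negative parts of $f_R(Z_j)$. By (\ref{eq:conc}), with probability at least $1-\epsilon/2$,
\[
|X-EX|\le\delta EX+\Lambda\quad\text{for all }R\in\cL\text{ and }X\in\{X^+,X^-,T(R),V(R)\}.
\]
Work on this event, and note that $\delta\le1/4$. We have $EX^+\le(1+2\delta)X^++2\Lambda$ and $EX^-\ge(1-\delta)X^--\Lambda$. Also $EV(R)\le EX^+-EX^-$ by (\ref{eq:c1}). Therefore
\[
V(R)\le EX^+-EX^-+\delta EX^++\Lambda\le\widehat V(R).
\]
The FDP is at most $q-\epsilon/2$ on this event, so the FDR is at most $q$.

For power, (\ref{eq:c2}) gives, on the same event,
\[
\widehat V(R)\le EX^+-EX^-+6\delta(EX^++EX^-)+7\Lambda\le\mu_0(R)+7\eta\mu(R)+9\Lambda ,
\]
and $T(R)\ge(1-\eta)\mu(R)-\Lambda$. Suppose $N_\cC(\boldsymbol\theta)\ge C\Lambda$. For small enough $\eta$, the region from Lemma~\ref{lem:lib} then satisfies $\widehat V(R)\le(q-\epsilon/2)T(R)$. Hence $D\ge(1-\epsilon)N_\cC(\boldsymbol\theta)-\Lambda$. If $N_\cC(\boldsymbol\theta)<C\Lambda$, then (\ref{eq:price}) is trivial with $p=C\Lambda$. Substituting Lemmas~\ref{lem:cert} and~\ref{lem:lib} into $\Lambda$ proves Theorem~\ref{thm:proc}, and with it the upper bounds in Theorems~\ref{thm:good} and~\ref{thm:bad}.

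For the corollary, Theorem 1 of \citet{sun2025} states that the base csmGmm lfdr is nonincreasing as any one statistic moves away from zero. This lfdr is also even in each coordinate, so its threshold region $R$ lies in $\cC_{sc}$. Both $\mu(R)$ and $\mu_0(R)$ are sums of independent variables in $[0,1]$. If $N\ge C$, Chebyshev's inequality gives $\mu(R)\ge(1-\epsilon/2)N$ and $\mu_0(R)\le(q-3\epsilon/2)N$ with probability at least $1-\epsilon$. On this event $N_{\cC_{sc}}(\boldsymbol\theta)\ge(1-\epsilon/2)N$, and Theorem~\ref{thm:proc}(b) applies. The case $N<C$ is trivial. \qed

\section{Tools for the Lower Bounds}

The vectors are now independent given $\boldsymbol\theta$. Fix $t\in(0,1/2)$ so small that
\[
(q+8t)/(1-t)+2t<1-\epsilon .
\]
Under a prior on $\boldsymbol\theta$, let $\ell_j$ be the posterior probability that $\theta_j\in\cN$ given all the data. Put $W=\sum_j(1-\ell_j-t)_+$.

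\begin{lemma}\label{lem:bayes}
Let $\Pi$ and $\Pi'$ be priors, with all effects in $[-B,B]^K$ under $\Pi$, and let $N>0$. Suppose that
\begin{enumerate}
\item[(L1)] $\Pi\{N_\cC(\boldsymbol\theta)\ge N/2\}\ge1-t$;
\item[(L2)] the two marginal laws of the data are within $t$ in total variation;
\item[(L3)] $EW\le tN$ under $\Pi'$.
\end{enumerate}
Then $\Price(\cC)\ge N/8$.
\end{lemma}

\begin{proof}
Under $\Pi'$, the conditional mean of the FDP is the average of $\ell_j$ over the rejections. When $D\ge N/8$, this average is at least $1-t-8W/N$. Validity therefore gives $\Pr_{\Pi'}(D\ge N/8)\le(q+8t)/(1-t)$. If (\ref{eq:price}) held with $p\le N/8$, then (L1) would give $\Pr_\Pi(D\ge N/8)\ge1-\epsilon-t$. This contradicts (L2).
\end{proof}

Let $f_{0j}$ and $f_{1j}$ be the null and non-null parts of the conditional density of $Z_j$ given the other vectors. Then
\begin{equation}\label{eq:W}
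EW\le\sum_jE\int(f_{1j}-tf_{0j})_+ .
\end{equation}
Next, suppose that $\lambda_0,\lambda,\lambda'$ are nonnegative, with integrals $J,M,M'$ and $M,M'\le J/2$. Define densities by $Jf=(1-M/J)\lambda_0+\lambda$ and $Jf'=(1-M'/J)\lambda_0+\lambda'$. For at most $J$ independent observations from these densities,
\begin{equation}\label{eq:tv}
\mathrm{TV}^2\le J\int(\sqrt f-\sqrt{f'})^2\le2\int\min\Big\{|\lambda-\lambda'|,\frac{(\lambda-\lambda')^2}{\lambda_0}\Big\}+\frac{2(M-M')^2}{J}.
\end{equation}
To obtain the second inequality, pass through $(1-M/J)\lambda_0+\lambda'$ and use $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)\le|x-y|$.

The last tool is an instance of the duality between moment matching and polynomial approximation \citep{lepski1999,cailow2011}.

\begin{lemma}\label{lem:mom}
Let $0<\gamma,\omega\le1/2$, and let the positive integer $m$ satisfy $2m\gamma\le\omega$. Put $I=\{\tau:\gamma\le|\tau|\le1\}$. There are probability measures $\nu$ on $I$ and $\nu'$ on $I\cup\{0\}$ that have the same first $m$ moments, with $\nu'(\{0\})\ge1-\omega$.
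\end{lemma}

\begin{proof}
For a polynomial $g$ of degree at most $m$, Bernstein's inequality gives $|g'|\le2m\sup_{[-1,1]}|g|$ on $[-1/2,1/2]$. Thus $\sup_{[-1,1]}|g|\le\sup_I|g|/(1-\omega)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $I$, of total variation at most $1/(1-\omega)$, with $\int g\,d\sigma=g(0)$ for all such $g$. Take $\nu=\sigma^+/\sigma^+(I)$ and $\nu'=(\delta_0+\sigma^-)/\sigma^+(I)$.
\end{proof}

\section{Lower Bound in Theorem \ref{thm:bad}}

Enlarging a class cannot lower its price. It suffices to treat three cases: (i) $\cC_{sc}$ with $\Sigma_{12}=\rho\ne0$, after relabeling; (ii) $\cC_c$ with $\Sigma=I_K$; and (iii) $\cC_s$ with $\Sigma=I_K$.

\paragraph{Construction.}
We choose small constants $\zeta$, $\omega$, and $c_0$, in that order. Set
\[
m=\lfloor c_0\sqrt{\log J}/\Delta\rfloor,\qquad H=(3/2)^{m/2}.
\]
Then $H\to\infty$, and $H\le J^{1/16}$ if $c_0$ is small. Define $S$ by $\zeta He^{\beta S^2}=J$, where $\beta=32$ in (i) and (ii), and $\beta=10$ in (iii). For large $J$ we have $(\log J)/64\le S^2\le(\log J)/\beta$.

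Use the following vectors and regions, where $e_k$ is the $k$th coordinate vector. Coordinates $3,\dots,K$ of $z^0$ all equal $9S$.
\begin{center}\small
\begin{tabular}{cllll}
\hline
Case & $(z^0_1,z^0_2)$ & $d$ & $a$ & $R$\\
\hline
(i) & $S(8,2\rho)$ & $S\Sigma e_1$ & $2d$ & $\{|z_1|\ge8S\}$\\
(ii) & $S(8,2)/\sqrt2$ & $S(e_1+e_2)/\sqrt2$ & $2d$ & $\{z_1,z_2>0,\ z_1+z_2\ge10S/\sqrt2\}$\\
(iii) & $S(2,0)$ & $Se_2$ & $Se_1$ & $\{|z_1|\ge2S,\ |z_2|\le1/S\}$\\
\hline
\end{tabular}
\end{center}
Each region belongs to the class being treated. Put $y=z-z^0$, $s_1=\langle y,a\rangle$, and $s_2=\langle y,d\rangle$. An atom at $z^0+v$ with mass $e^{\|v\|^2/2}$ generates the intensity $\phi(y)e^{\langle y,v\rangle}$.

Place a background measure of mass $J$ at $z^0-8d$ in (i) and (ii). In (iii), split it equally between $z^0-2a\pm4d$. These points are null, since their first coordinate is zero. The background intensity is
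\[
\lambda_0=\zeta H\phi(y)e^{-8s_2}\ \text{ in (i), (ii)},\qquad
\lambda_0=\zeta H\phi(y)e^{-2s_1}\cosh(4s_2)\ \text{ in (iii)}.
\]

For $|\tau|\le1$, let $\theta(\tau)=z^0-a+\tau d$. Its second coordinate is $\tau d_2$, and all its other coordinates are at least $S$. Apply Lemma~\ref{lem:mom} with $\gamma=\Delta/|d_2|$; its condition holds if $c_0$ is small. Give $\theta(\tau)$ mass $He^{\|\tau d-a\|^2/2}\nu(d\tau)$. This signal measure has intensity
\[
\lambda=H\phi(y)e^{-s_1}\Psi(s_2),\qquad\Psi(s)=\int e^{s\tau}\nu(d\tau).
\]
Define $\lambda'$ and $\Psi'$ in the same way from $\nu'$. The total masses $M,M'$ are at most $He^{9S^2/2}$ in (i) and (ii), and at most $He^{S^2}$ in (iii). In every case,
\[
\max(M,M')^2/J\le He^{-8S^2}/\zeta\to0 .
\]

Under $\Pi$, draw the $\theta_j$ independently. Use the normalized signal measure with probability $M/J$, and the normalized background otherwise. Define $\Pi'$ likewise. Every nonzero coordinate has magnitude between $\Delta$ and $4\sqrt{\log J}$.

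\paragraph{Condition (L1).}
Under the density $\phi(y)$ we have $s_2\sim N(0,S^2)$. In (iii), $s_1$ is an independent copy of $s_2$. In (i), $R$ contains $\{s_2\ge0\}$. In (ii), it contains the part of this half-space where $|y_1-y_2|/\sqrt2<2S$, a condition independent of $s_2$ whose probability tends to one. In (iii), it contains $\{s_1\ge0,|s_2|\le1\}$.

Since $\Psi(s)\ge e^{-|s|}$, direct integration gives $\int_R\lambda\ge N$, where
\[
N=c_1H/S\ \text{ in (i), (ii)},\qquad N=c_1H/S^2\ \text{ in (iii)}.
\]
It also gives $\int_R\lambda_0\le C_1\zeta N$. In (i) and (iii), the part with $z_1<0$ merely doubles this last integral. The constants $c_1$ and $C_1$ are absolute.

Choose $\zeta\le(q-\epsilon)/(4C_1)$. The signal and background parts of $\mu(R)$ are sums of independent variables in $[0,1]$, and $N\to\infty$. With probability tending to one, the first is at least $N/2$ and the second is at most $2C_1\zeta N$. This proves (L1).

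\paragraph{Condition (L2).}
Moment matching gives
\[
|\Psi(s)-\Psi'(s)|\le2\sum_{k>m}|s|^k/k!\le2(2/3)^me^{3|s|/2}.
\]
In (i) and (ii), we have $|\lambda-\lambda'|\le2H(2/3)^m\phi(y)$ when $s_2\ge0$. When $s_2<0$,
\[
(\lambda-\lambda')^2/\lambda_0\le4(H/\zeta)(2/3)^{2m}\phi(y)e^{-|s_2|}.
\]
In (iii), the factors involving $s_1$ cancel, and
\[
(\lambda-\lambda')^2/\lambda_0\le4(H/\zeta)(2/3)^{2m}\phi(y)\,e^{3|s_2|}/\cosh(4s_2).
\]
The integral on the right of (\ref{eq:tv}) is therefore at most $8/(\zeta H)\to0$. This proves (L2).

\paragraph{Condition (L3).}
The point $\theta(0)$ is null. Under $\Pi'$, the non-null intensity is thus at most $\omega H\phi(y)e^{-s_1+|s_2|}$, and the null intensity is at least $\lambda_0/2$. Take $\omega\le t\zeta/4$. The integrand in (\ref{eq:W}) then vanishes unless $s_2\ge0$ in (i) and (ii), or $s_1\ge3|s_2|$ in (iii). Hence
\[
EW\le\frac{\omega H}{S}\int_0^\infty e^{-s}ds
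\qquad\text{or}\qquad
EW\le\frac{\omega H}{S^2}\iint_{s_1\ge3|s_2|}e^{-s_1+|s_2|}\,ds_1ds_2 ,
\]
respectively. Both integrals equal one. Taking also $\omega\le tc_1$ proves (L3).

Lemma~\ref{lem:bayes} gives $\Price(\cC)\ge c_1H/(8S^2)\ge\exp(c\sqrt{\log J}/\Delta)$. \qed

\section{Lower Bound in Theorem \ref{thm:good}}

Here $\Sigma=I_K$. We prove the two terms separately.

\subsection{The Term $(\log J)^{(K-1)/2}$}

\paragraph{Construction.}
Set $\zeta=2^{-K-2}(q-\epsilon)$, and let $\alpha,\pi\in(0,1/2)$ be small constants chosen below. Define $S$ by $J\bPhi(S)=\zeta\alpha$, so that $S\sim\sqrt{2\log J}$. In a small fixed spherical cap around $\one/\sqrt K$, choose unit vectors $u_1,\dots,u_n$ at mutual distances at least $1/S$, with $n$ of order $S^{K-1}$. Take the cap small enough that all coordinates are at least $1/(2\sqrt K)$ and $\|u_i+u_k\|\ge1.8$ for all $i,k$.

Put $\vartheta_i=3Su_i/4$ and $M=\alpha/\bPhi(S/4)$. Draw independent Bernoulli$(\pi)$ variables $X_1,\dots,X_n$. Given these, draw the $\theta_j$ independently, equal to $\vartheta_i$ with probability $X_iM/J$ and to zero otherwise. This is possible because $nM=o(J)$. Use this prior for both $\Pi$ and $\Pi'$, so that (L2) is trivial. Let $N=\pi\alpha n$.

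\paragraph{Condition (L1).}
The region
\[
R=\bigcup_{i:X_i=1}\Big\{z:\sum_ku_{ik}|z_k|\ge S\Big\}
\]
is symmetric and congruent. Given the $X_i$, its expected signal count is at least $\alpha\sum_iX_i$, and its expected null count is at most $2^K\zeta\alpha\sum_iX_i$. Since $n\to\infty$, Chebyshev's inequality gives (L1).

\paragraph{An overlap bound.}
Let $\lambda_0=J\phi(z)$ and $\lambda_i=M\phi(z-\vartheta_i)$. For a constant $s\ge0$, put $r=S+s/S$. Split $\lambda_i$ into $\lambda_i^{in}$ on $\{u_i^Tz\le r\}$ and $\lambda_i^{out}$ on its complement. Since $\bPhi(x+h)\le e^{-xh}\bPhi(x)$ for $x,h\ge0$,
\begin{equation}\label{eq:out}
\int\lambda_i^{out}\le\alpha e^{-s/4}.
\end{equation}
Let $\chi=\|u_i+u_k\|/2\in[0.9,1]$. The product $\lambda_i^{in}\lambda_k^{in}$ is supported on $\{(u_i+u_k)^Tz\le2r\}$, so
\[
\int\frac{\lambda_i^{in}\lambda_k^{in}}{\lambda_0}\le\frac{M^2}{J}\exp\Big\{\frac{9S^2}{16}(2\chi^2-1)\Big\}\,\bPhi\Big(\frac{3S\chi}2-\frac r\chi\Big).
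\]
The argument of $\bPhi$ is at least $S/5$ for large $J$. Mills' ratio bounds give $M^2/J\le C\alpha Se^{-7S^2/16}$. They also bound the product of the last two factors by
\[
\frac5S\exp\Big(-\frac{9S^2}{16}+\frac{3Sr}2-\frac{r^2}{2\chi^2}\Big).
\]
Using $\chi^{-2}\ge1+\|u_i-u_k\|^2/4$, we obtain
\begin{equation}\label{eq:in}
\int\frac{\lambda_i^{in}\lambda_k^{in}}{\lambda_0}\le C\alpha e^{s/2}\exp(-S^2\|u_i-u_k\|^2/8).
\end{equation}
In this subsection $C$ does not depend on $\alpha$, $\pi$, or $s$. By the separation of the $u_i$, the last exponential has bounded sum over $k$.

\paragraph{Condition (L3).}
Fix $j$, and let $\hat X_i$ be the posterior mean of $X_i$ given all vectors except $Z_j$. Condition on the other $X_k$ and apply (\ref{eq:tv}), together with (\ref{eq:out}) and (\ref{eq:in}) at $s=0$. This shows that the laws of these vectors under $X_i=1$ and $X_i=0$ are within $C\sqrt\alpha$ in total variation. Since $E(\hat X_i\mid X_i=0)\le2\pi$,
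\[
E\hat X_i^2=\pi E(\hat X_i\mid X_i=1)\le\pi(2\pi+C\sqrt\alpha).
\]
In (\ref{eq:W}) we have $Jf_{1j}=\sum_i\hat X_i\lambda_i$ and $Jf_{0j}\ge\lambda_0/2$. Use (\ref{eq:out}) for the outer parts. For the inner parts, use $(x-y)_+\le x^2/(4y)$, the bound (\ref{eq:in}), and $2\hat X_i\hat X_k\le\hat X_i^2+\hat X_k^2$. This gives
\[
EW\le N\{e^{-s/4}+Ce^{s/2}(\pi+\sqrt\alpha)\}.
\]
Choose $s$ large, and then $\pi$ and $\alpha$ small, to obtain (L3). Lemma~\ref{lem:bayes} yields $\Price(\cC_{sc})\ge c(\log J)^{(K-1)/2}$.

\subsection{The Term $e^{c/\Delta^2}$}

This term reflects the familiar difficulty of estimating a null proportion by Gaussian deconvolution \citep{caijin2010}. By the preceding bound, we may assume that $\Delta$ is below a small constant.

Set $\omega=t$, $S=t/(8e\Delta)$, $\gamma=\Delta/S$, and $m=\lfloor\omega/(2\gamma)\rfloor=\lfloor4eS^2\rfloor$. Take $\nu,\nu'$ from Lemma~\ref{lem:mom}, and let $N=2^{m/2}\le J$. Under $\Pi$, independently for each $j$, set
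\[
\theta_j=(3\sqrt{\log J},S\tau,1,\dots,1)^T,\qquad\tau\sim\nu,
\]
with probability $N/J$, and set $\theta_j=0$ otherwise. Define $\Pi'$ using $\nu'$.

The region $\{|z_1|\ge2\sqrt{\log J}\}$ has expected null count at most $1/J$ and contains each signal with probability tending to one. Since $N$ is large, (L1) follows.

The Hermite expansion of a shifted normal density bounds the total variation between the two signal distributions by
\[
\sum_{k>m}S^k/\sqrt{k!}\le\sum_{k>m}(eS^2/k)^{k/2}\le2^{-m}.
\]
The laws of the full data are therefore within $N2^{-m}\le t$, which is (L2). Finally, $EW$ is at most the expected number of non-nulls under $\Pi'$, which is at most $tN$. Lemma~\ref{lem:bayes} gives $\Price(\cC_{sc})\ge ce^{c/\Delta^2}$. \qed

\end{document}
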